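# A Sharp Stability Threshold for High-Dimensional Sign-Regressor Filtering in a Random Basis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The tracking theory of sign-regressor algorithms with Markovian parameters assumes stability of a nonsymmetric mean matrix. We ask how far this assumption can be replaced by a condition on second moments. In given coordinates, even white regressors can violate it. Suppose instead that the signs are taken in a Haar distributed orthonormal basis, drawn once and then kept. Let the regressor have large dimension $r$, and let its normalized covariance, whose eigenvalues average to one, have spectrum in $[a,\log r]$. If $a>\pi/2-1$, then for every such regressor law the mean dynamics are stable with probability tending to one. For every $a<\pi/2-1$, we construct independent regressors in the same class for which, with probability tending to one, the mean square error under observation noise grows exponentially at every stepsize. For each $0<a<1$, we also determine the limiting worst-case stability margin.

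**Key Words:** Sign-regressor algorithm, Markovian parameter, excitation condition, random rotation, stability threshold, lower bound.

## I. Introduction

Consider observations $y_n=\varphi_n'\alpha_n+e_n$, where $\varphi_n\in\mathbb R^r$ is the regressor and the parameter $\alpha_n$ is a slowly switching Markov chain. Yin, Hashemi, and Wang [1] study the case $U=I$ of the algorithm

$$\theta_{n+1}=\theta_n+\mu\,U'\,\mathrm{Sgn}(U\varphi_n)(y_n-\varphi_n'\theta_n).\tag{1}$$

Here Sgn acts entrywise and $U$ is a fixed orthogonal matrix, so (1) is their algorithm run in another basis. Their conclusions require the eigenvalues of

$$G_U=E[U'\,\mathrm{Sgn}(U\varphi_n)\varphi_n']$$

to have positive real parts. We then call $G_U$ *stable*; this is the sign convention that the recursion requires. For least mean squares, the corresponding requirement is just a nonsingular covariance. It is natural to ask whether some covariance condition serves for (1) as well.

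Gaussian regressors cause no difficulty [2]. For general inputs, Sethares, Mareels, Anderson, Johnson, and Bitmead [3] showed that the excitation condition differs from that of least mean squares, and that its failure can cause exponential instability. Example II.2 shows that, in given coordinates, whiteness does not prevent this.

Rotating at random before taking signs is a known device in one-bit compression. Vargaftik et al. [4] obtain in this way an unbiased estimate of a vector, with relative mean square error tending to

$$\beta=\pi/2-1=0.5707\ldots$$

Haar rotated signs also appear in the analysis of sign gradient methods [5]. Unbiasedness would settle our question if $U$ were redrawn at every step. When $U$ is kept, however, $G_U$ can differ from its Haar average by a matrix of comparable norm, and its eigenvalues must be located.

We solve this problem for large $r$ and normalized covariances with spectrum in $[a,\log r]$. After normalization, the worst-case leftmost real part in the spectrum of $G_U$ tends to

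$$m(a)=\min_{\lambda\ge a}\big(\lambda-\sqrt{\beta\lambda}\big)=\begin{cases}a-\sqrt{\beta a},&a\ge\beta/4,\\-\beta/4,&a\le\beta/4.\end{cases}\tag{2}$$

We prove the bound for $0<a\le1$ and construct matching examples for $0<a<1$. Thus, in a typical basis, a covariance condition can replace the hypothesis of [1] when $a>\beta$, and cannot when $a<\beta$. White regressors of constant length fall on the stable side because $\pi<4$. Because $\pi>3$, this cannot be shown with the Liapunov function $|x|^2$ used in [1] (Proposition IV.4).

To our knowledge, neither half of the threshold was known. The closest random matrix results concern limiting spectral distributions of entrywise functions of symmetric orthogonally invariant matrices [6], and the spectral radius of matrices with independent entries [7]. Here the rows are dependent, the regressor law is otherwise arbitrary, and even a single outlying eigenvalue must be excluded. We borrow the exchangeable pair method for matrix moments from [8], an interpolation argument for traces from [9], and regularization of determinants by small noise from [10].

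Section II gives the setup. Section III proves stability, and Section IV constructs the matching examples. Section V draws the consequences for tracking. Section VI contains further remarks.

## II. Formulation

The following conditions are used for the tracking results. The initial value $\theta_0$ is nonrandom.

**(A1)** The chain $\alpha_n$ has finitely many states in $\mathbb R^r$ and transition matrix $I+\varepsilon Q$, where $Q$ is a generator.

**(A2)** The sequence $(\varphi_n,e_n)$ is bounded, stationary, independent of the chain, and uniformly mixing with summable coefficients. Moreover, $E|\varphi_0|>0$ and $E[e_0\mid\varphi_0]=0$.

Let $\nu$ be the law of $\varphi_0/|\varphi_0|$ under the weight $|\varphi_0|/E|\varphi_0|$. Let $c_r=rE|u^1|$, where $u$ is uniform on the unit sphere of $\mathbb R^r$. Then $2/\pi\le c_r^2/r\le2/\pi+O(1/r)$. Define

$$T=r\int xx'\,d\nu,\qquad H=\frac r{c_r}\int U'\,\mathrm{Sgn}(Ux)\,x'\,d\nu=\frac{r}{c_rE|\varphi_0|}\,G_U.\tag{3}$$

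We call $T$ the *normalized covariance*; its trace is $r$. Write $\mathcal C_r(a,\kappa)$ for the probability measures on the sphere with $aI\le T\le\kappa I$. Since $H$ is an average of rank-one matrices, its trace norm is at most $2r$.

**Remark II.1** The matrix $T$ is proportional to $E[\varphi_0\varphi_0'/|\varphi_0|]$, and hence to $E\varphi_0\varphi_0'$ when $|\varphi_0|$ is constant. The law $\nu$ is always fixed before $U$ is drawn. Changing the sign of a row of $U$ leaves $H$ unchanged, so we take $U$ Haar distributed on $SO(r)$.

**Example II.2** Let $r\ge5$ and $v=(1,1,-t,\dots,-t)'$. By continuity, some $t\in(0,2/(r-2))$ gives $\mathbf 1'v=|v|$. Let $\varphi_0$ be a uniformly random permutation of $v$, multiplied by an independent symmetric sign. Then $T=I$, but

$$G_I\mathbf 1=\frac{4-r}{r}\,|v|\,\mathbf 1 .$$

So no assumption on $T$ in our classes gives stability in every basis.

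We write $\|\cdot\|$ for the operator norm, $*$ for the conjugate transpose, and $c,C$ for generic positive constants. Four published results are used.

**(F1)** [11] If $F$ is 1-Lipschitz on the unit sphere, or on $SO(r)$ with the Hilbert–Schmidt metric, then $P(|F-EF|>t)\le2e^{-crt^2}$. For the projection $\Pi$ onto a uniformly random $b$-dimensional subspace and a unit vector $x$, the probability that $\big|\sqrt{r/b}\,|\Pi x|-1\big|>t$ is at most $2e^{-cbt^2}$.

**(F2)** [12] Consider a symmetric $r\times r$ matrix martingale starting at zero, with increments of norm at most $b$. The probability that its largest eigenvalue reaches $t$, while its predictable quadratic variation has norm at most $v$, is at most $r\exp(-t^2/(2v+2bt/3))$.

**(F3)** [13] If a vector has independent coordinates with densities at most one, its orthogonal projection onto any $j$-dimensional subspace has density at most $C^j$.

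**(F4)** [14] With probability tending to one, an $r\times4r$ matrix of independent standard normal variables, or of independent symmetric signs, has all singular values in $[\sqrt r/2,4\sqrt r]$.

## III. Asymptotic Properties: Stability

**Theorem III.1** *Fix $0<a\le1$ and $\gamma<m(a)$. There is $c>0$ such that, for all sufficiently large $r$ and every $\nu\in\mathcal C_r(a,\log r)$,*

$$P(H\text{ has an eigenvalue with real part}\le\gamma)\le\exp\big(-c(\log r)^{5/4}\big).$$

Let $u_1',\dots,u_r'$ be the rows of $U$. Separating the linear part of the sign, as in the Bussgang decomposition, gives

$$X:=H-T=\sum_iu_i\xi(u_i)',\qquad\xi(u)=\frac r{c_r}\int\big[\mathrm{sgn}(u'x)-c_ru'x\big]x\,d\nu .$$

We will show that a high power of $X(T-z)^{-1}$ is small whenever $\mathrm{Re}\,z\le\gamma$.

Put $K=\log r$, $k=\lceil K^{3/4}\rceil$, and $p=\lceil K^{1/2}\rceil$. The standing assumptions in the lemmas are that $\|T\|\le K$ and $A=XB$, where $B$ is a nonrandom complex matrix with $\|B\|\le C$. All estimates are uniform in $\nu$, $B$, and the indices involved.

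The Cauchy–Schwarz inequality gives

$$\Big|\sqrt r\,B'\int h(x)x\,d\nu\Big|\le\|T^{1/2}B\|\,\|h\|_{L^2(\nu)}.\tag{4}$$

Since $E[\mathrm{sgn}(u_1'x)-c_ru_1'x]^2=1-c_r^2/r$, it follows that

$$E|B'\xi(u_1)|^2\le\beta\|T^{1/2}B\|^2.\tag{5}$$

An event is *overwhelming* if its complement has probability at most $e^{-cK^3}$.

### 3.1. A Rough Bound

**Lemma III.2** *Let $f$ be an odd Borel function with $|f|\le1$. Either let $\delta=1$, or let $\delta=r^{-1/12}$ and suppose that $f$ vanishes outside $[-\delta,\delta]$. Put $\zeta_i=\sqrt r\int f(\sqrt r\,u_i'x)x\,d\nu$. Then $\|\sum_i\zeta_i\zeta_i'\|\le\delta K^5$ with overwhelming probability.*

**Proof.** We first claim that $|\zeta_i|^2\le C\delta K$ overwhelmingly. For $\delta=1$ this is (4). Otherwise $f(t)^2\le(2-|t|/\delta)_+$. The function $u\mapsto\int(2-\sqrt r|u'x|/\delta)_+\,d\nu$ has mean $O(\delta)$ and Lipschitz constant at most $\sqrt K/\delta$, so (F1) and (4) prove the claim.

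By exchangeability, it suffices to bound the sum over $i\le\lceil r/2\rceil$ by $\delta K^5/2$. Given the earlier rows, $u_i$ is uniform on the sphere of a subspace of dimension $n\ge r/2$. Let $\Pi$ project onto this subspace, and put $\Omega=\{x:|\Pi x|\ge1/2\}$. By (F1) and Markov's inequality, $\nu(\Omega^c)\le r^{-2}$ overwhelmingly.

For $x\in\Omega$, put $\hat x=\Pi x/|\Pi x|$. The conditional density of $\sqrt r\,u_i'x$ is bounded by a constant. Expansion in spherical harmonics therefore gives, for $x,y\in\Omega$,

$$E\big[f(\sqrt r\,u_i'x)f(\sqrt r\,u_i'y)\mid u_1,\dots,u_{i-1}\big]=\sum_{j\text{ odd}}a_j(x)a_j(y)\chi_j(\hat x'\hat y),$$

where $\sum_ja_j(x)^2\le C\delta$ and $\chi_j$ is the Gegenbauer polynomial with $\chi_j(1)=1$.

The kernel $\chi_1(\hat x'\hat y)=\hat x'\hat y$ has norm $\|\int_\Omega\hat x\hat x'\,d\nu\|\le4K/r$ on $L^2(\Omega,\nu)$. For $j\ge3$, use Laplace's formula $\chi_j(t)=E(t+\mathrm i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. It gives $|\chi_j(t)|\le t^2+1/(n-1)$. By the Schur test, these kernels have norm at most $7K/r$.

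Apply these bounds to $a_j(x)\sqrt r\,v'x$, for unit vectors $v$, and treat $\Omega^c$ by (4). The conditional expectation of $\zeta_i\zeta_i'$ then has norm at most $C\delta K^2/r$.

Finally, center the matrices $\zeta_i\zeta_i'1_{\{|\zeta_i|^2\le C\delta K\}}$ at their conditional expectations. Apply (F2) with $b=C\delta K$, $v=C\delta^2K^3$, and $t=\delta K^5/4$. $\square$

Taking $f=\mathrm{sgn}$ shows that $\|A\|\le K^3/2$ overwhelmingly. Products of $O(k)$ such factors have norm at most $K^{O(k)}=r^{o(1)}$.

Call a random matrix $Z$ *negligible* if $\|Z\|\le e^{O(kK)}$ surely and $\|Z\|\le r^{-1/24+o(1)}$ overwhelmingly. Write $\simeq$ for equality up to a negligible term. Negligibility is preserved by multiplication by the products just described, by sums of $k^{O(1)}$ terms, and by block-diagonal sums. By Markov's inequality, it is also preserved by conditional expectation. We compose these operations only a bounded number of times. A negligible $Z$ satisfies

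$$(E\|Z\|^{2p})^{1/2p}\le\eta:=r^{-1/25}.$$

### 3.2. Resampling Blocks of Rows

Divide the rows into $L=\lfloor r^{1/4}\rfloor$ blocks $I_\ell$ of sizes $b_\ell\sim r^{3/4}$. Realize $U$ as $\mathrm{diag}(O_1,\dots,O_L)V$, with independent Haar matrices $O_\ell\in SO(b_\ell)$ and $V\in SO(r)$. Let $E_\ell$ denote integration over $O_\ell$, and put

$$P_\ell=\sum_{i\in I_\ell}u_iu_i',\qquad A_\ell=(I-P_\ell)A .$$

Then $P_\ell$ depends only on $V$, and $P_\ell A$ only on $(V,O_\ell)$. The matrix $A_\ell$ does not depend on $O_\ell$.

**Lemma III.3**

(i) *$E[A\mid V]\simeq0$, and hence $E_\ell[P_\ell A]\simeq0$.*

(ii) *Fix $t>0$ and finitely many polynomials $F$ in $A,A^*,P_\ell$. Let $W$ be a product of $O(k)$ factors of the form $F$ or $(F^*F+t)^{-1}$. Then $P_\ell WP_\ell\simeq E[u_i'Wu_i]\,P_\ell$ for $i\in I_\ell$.*

**Proof.** (i) Averaging within each block gives

$$E[X\mid V]=r\int\sum_\ell d_\ell(x)P_\ell xx'\,d\nu,\qquad d_\ell(x)=\frac{c_{b_\ell}}{c_r|P_\ell x|}-1 .$$

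By (F1) and Markov's inequality, overwhelmingly $\max_\ell|d_\ell(x)|\le Cr^{-1/4}$ outside a set of $\nu$-measure $r^{-2}$. That set contributes $O(1/r)$ in norm. For unit vectors $v,w$, the rest contributes to $v'E[X\mid V]w$ at most

$$Cr^{-1/4}K\sum_\ell|P_\ell v|\le CKr^{-1/8}.$$

(ii) Let $\delta=r^{-1/12}$. Define $\tilde A$ by replacing $\mathrm{sgn}(s)$ with the truncation of $\sqrt r\,s/\delta$ to $[-1,1]$. Lemma III.2 gives $\tilde A\simeq A$. By (4), applied to each row, $U\mapsto U\tilde A$ is $CK/\delta$-Lipschitz in the Hilbert–Schmidt norm.

Take the nearest point to $U\tilde A$ in the convex set $\{\|\cdot\|\le K^3\}$, and multiply it by $U'$. The resulting matrix $\hat A$ has norm at most $K^3$, is $r^{o(1)}/\delta$-Lipschitz in $U$, and equals $\tilde A$ overwhelmingly. Let $\hat W$ be the corresponding product. Then $\hat W\simeq W$.

Let $U_\ell$ consist of the rows in $I_\ell$. The matrix $U_\ell\hat WU_\ell'$ is $r^{o(1)}/\delta$-Lipschitz. Apply (F1) to its bilinear forms on a net of $e^{O(b_\ell)}$ pairs of unit vectors. Overwhelmingly, its distance from its mean is at most

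$$r^{o(1)}\delta^{-1}\sqrt{b_\ell/r}=r^{-1/24+o(1)}.$$

Thus $U_\ell WU_\ell'\simeq E[U_\ell WU_\ell']$. Signed permutations of the rows in $I_\ell$ leave $W$ unchanged. So this mean commutes with every signed permutation of determinant one, and is scalar. $\square$

**Lemma III.4** *For $0\le n\le k$,*

$$P_\ell A^{n+1}\simeq P_\ell AA_\ell^n,\qquad E_\ell A^n\simeq A_\ell^n.\tag{6}$$

*Moreover, there are negligible matrices $Z_1,\dots,Z_k$, not depending on $\ell$, such that*

$$D_{\ell,n}:=A^n-E_\ell A^n=\sum_{j=0}^{n-1}A^jP_\ell(A^{n-j}+Z_{n-j}).\tag{7}$$

**Proof.** By Lemma III.3(ii), $P_\ell AA_\ell^jP_\ell$ is a scalar multiple of $P_\ell$, up to a negligible term. Integrating first over $O_\ell$ and using part (i) shows that the scalar is negligible. Hence

$$P_\ell AA_\ell^jP_\ell\simeq0.\tag{8}$$

Multiply the identity $A^n=A_\ell^n+\sum_{j<n}A_\ell^jP_\ell A^{n-j}$ on the left by $P_\ell A$. This gives the first relation in (6), which implies $E_\ell[P_\ell A^j]\simeq0$ for $j\ge1$. The same identity then gives the second relation.

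Let $A^\circ$ be obtained from $A$ by resampling all the $O_\ell$, and let $E^\circ$ integrate over the new variables. Put $F_\ell=A_\ell+P_\ell A^\circ$. Telescoping gives

$$D_{\ell,n}=E^\circ[A^n-F_\ell^n]=\sum_{j<n}A^jE^\circ\big[P_\ell(A-A^\circ)F_\ell^{n-1-j}\big].$$

Put $J_i=\sum_\ell P_\ell(A-A^\circ)F_\ell^iP_\ell$. Telescoping again,

$$P_\ell(A-A^\circ)F_\ell^h=P_\ell\Big[A^{h+1}-A^\circ A^h-\sum_{i<h}J_i(A-A^\circ)A^{h-1-i}\Big].$$

The bracket does not depend on $\ell$, and $E^\circ A^\circ=E[A\mid V]\simeq0$. It remains to show that $J_i\simeq0$. Insert

$$F_\ell^i=A_\ell^i+\sum_{j<i}A_\ell^jP_\ell A^\circ F_\ell^{i-1-j}.$$

Every resulting term in the $\ell$th block of $J_i$ begins with a factor $P_\ell(A-A^\circ)A_\ell^jP_\ell$. This factor is negligible by (8), since $P_\ell A^\circ A_\ell^jP_\ell$ and $P_\ell AA_\ell^jP_\ell$ have the same law. $\square$

### 3.3. Decay of Powers

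In the next two lemmas, fix $\tau<\tau_1<1$ and assume that

$$\beta\|T^{1/2}B\|^2\le\tau.\tag{9}$$

Put $s_{ij}=r^{-1}E\,\mathrm{tr}(A^iA^{*j})$ and $s_j=s_{jj}$. Lemma III.3(ii) and exchangeability of the rows give

$$P_\ell A^iA^{*j}P_\ell\simeq s_{ij}P_\ell\simeq P_\ell A^{*j}A^iP_\ell,\qquad0\le i,j\le k.\tag{10}$$

**Lemma III.5** *For $0\le n\le k$, we have $s_n\le\tau_1^n$, $\ \sum_\ell D_{\ell,n}\simeq nA^n$, and*

$$\sum_\ell D_{\ell,n}D_{\ell,n}^*\simeq\sum_{j=0}^{n-1}s_{n-j}A^jA^{*j},\qquad\sum_\ell D_{\ell,n}^*D_{\ell,n}\simeq\sum_{j=1}^ns_{n-j}A^{*j}A^j.\tag{11}$$

**Proof.** Summing (7) gives $\sum_\ell D_{\ell,n}\simeq nA^n$. Put $N_{ij}=E[A^iA^{*j}\mid V]$. Since $E_\ell D_{\ell,n}=0$, either factor in $E[D_{\ell,i}D_{\ell,j}^*\mid V]$ can be replaced by the corresponding power of $A$ or $A^*$. Therefore

$$iN_{ij}\simeq\sum_\ell E[D_{\ell,i}D_{\ell,j}^*\mid V]\simeq jN_{ij}.\tag{12}$$

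Thus $s_{ij}\simeq0$ for $i\ne j$, and (11) follows from (7) and (10).

By (11) and (12), on an overwhelming $V$-measurable event we have

$$\|N_{nn}\|\le\frac1n\sum_{j<n}s_{n-j}\|N_{jj}\|+\eta,\qquad1\le n\le k.\tag{13}$$

Let $t_n$ be the supremum of $\|N_{nn}\|$ on this event, so that $t_0=1$. By (6),

$$s_n=b_1^{-1}E\,\mathrm{tr}(P_1A^nA^{*n}P_1)\simeq b_1^{-1}E\,\mathrm{tr}\big(A^*P_1A\,A_1^{n-1}A_1^{*(n-1)}\big).$$

Given $V$, the matrices $A^*P_1A$ and $A_1$ are independent. By (6) and Jensen's inequality, $E[A_1^{n-1}A_1^{*(n-1)}\mid V]\le N_{n-1,n-1}$ up to a negligible term. Also $b_1^{-1}E\,\mathrm{tr}(A^*P_1A)\le\tau$ by (5) and (9). Hence

$$s_n\le\tau t_{n-1}+\eta.\tag{14}$$

Suppose that $t_j\le\tau_1^j$ for $j<n$. Then (13) and (14) bound both $s_n$ and $t_n$ by $\tau\tau_1^{n-1}+2\eta$. This is at most $\tau_1^n$ for large $r$, because $\tau_1^k=r^{-o(1)}$. Induction finishes the proof. $\square$

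Lemma III.5 controls the average squared singular value of $A^k$. The next lemma controls the largest one.

**Lemma III.6** *$E\|A^k\|^{2p}\le\exp(-cK^{5/4})$.*

**Proof.** We need a trace inequality. For Hermitian $\Delta,Y$, an integer $j\ge1$, and nonnegative integers $h_0,\dots,h_j$ with sum $h$,

$$|\mathrm{tr}(\Delta Y^{h_0}\cdots\Delta Y^{h_j})|\le\|\Delta\|^{j-1}\mathrm{tr}(\Delta^2|Y|^h).\tag{15}$$

By continuity, assume that $Y$ is invertible. Consider the supremum of $|\mathrm{tr}\prod_i\Delta W_i|Y|^{h_i}|$ over unitaries $W_i$ commuting with $Y$. By the three-lines theorem, it is log-convex in the real exponents $h_i\ge0$ with sum $h$. So it is largest when one exponent equals $h$. In that case, split $|Y|^h$ between the two neighboring factors $\Delta$ and apply the Cauchy–Schwarz inequality. This proves (15).

Let $\overline{\mathrm{tr}}$ be the normalized trace, and write $\|M\|_q=(E\,\overline{\mathrm{tr}}|M|^q)^{1/q}$. Put

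$$Y_n=\begin{pmatrix}0&A^n\\A^{*n}&0\end{pmatrix},\qquad v_n=\|Y_n\|_{2p}.$$

For fixed $1\le n\le k$, let $\Delta_\ell=Y_n-E_\ell Y_n$, $S=\sum_\ell\Delta_\ell^2$, and $d=(E\max_\ell\|\Delta_\ell\|^{2p})^{1/2p}$. By (10), overwhelmingly $\|A^jP_\ell\|^2$ and $\|P_\ell A^j\|^2$ are at most $2\tau_1^j$. Thus (7) and (11) give

$$d\le4n\tau_1^{n/2},\qquad\|S\|_p\le\sum_{j=0}^n\tau_1^{n-j}v_j^2+\eta.\tag{16}$$

We have $\sum_\ell\Delta_\ell\simeq nY_n$ and $E_\ell\Delta_\ell=0$, while $Y_n-\Delta_\ell$ does not depend on $O_\ell$. Consequently,

$$nv_n^{2p}\le\sum_\ell E\,\overline{\mathrm{tr}}\,\Delta_\ell\big[Y_n^{2p-1}-(Y_n-\Delta_\ell)^{2p-1}\big]+\eta v_n^{2p-1}.$$

Expand the bracket, apply (15), sum over $\ell$, and use Hölder's inequality. The sum is at most $\|S\|_p\sum_{j\ge1}\binom{2p-1}jd^{j-1}v_n^{2p-1-j}$. Hence

$$nv_n^{2p}\le2p\|S\|_p(v_n+d)^{2p-2}+\eta v_n^{2p-1}.\tag{17}$$

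Fix $\sqrt{\tau_1}<\rho<1$. Let $\Lambda=\max_{0\le j\le k}\rho^{-j}v_j\ge1$ be attained at $n$. If $n=0$ or $v_n\le2pd$, then $\Lambda\le Cp$.

Otherwise, maximality and $v_n\ge\rho^k\ge\sqrt\eta$ turn (16) into $\|S\|_p\le Cv_n^2$. Also $(v_n+d)^{2p-2}\le ev_n^{2p-2}$. So (17) forces $n\le Cp$. The rough bound $v_n\le2K^{3n}$ then gives $\Lambda\le K^{Cp}$.

In all cases,

$$E\|A^k\|^{2p}\le2r\,(K^{Cp}\rho^k)^{2p}.$$

Since $p\log K=o(k)$ and $kp\ge K^{5/4}$, the lemma follows. $\square$

**Completion of the Proof of Theorem III.1.** Choose $\gamma<\gamma_1<m(a)$. For $\mathrm{Re}\,z\le\gamma_1$, the matrix $B=(T-z)^{-1}$ is uniformly bounded and satisfies (9) with

$$\tau=\sup_{\lambda\ge a}\frac{\beta\lambda}{(\lambda-\gamma_1)^2}<1 .$$

The function $\Phi(z)=\|(X(T-z)^{-1})^k\|^{2p}$ is subharmonic in this half-plane.

Suppose that $z_0$ is an eigenvalue of $H$ with $\mathrm{Re}\,z_0\le\gamma$. Then $|z_0|\le2r$, and $-1$ is an eigenvalue of $X(T-z_0)^{-1}$. So $\Phi(z_0)\ge1$. The integral of $\Phi$ over $\{\mathrm{Re}\,z\le\gamma_1,\ |z|\le3r\}$ is therefore at least $\pi(\gamma_1-\gamma)^2$. By Lemma III.6, this integral has expectation at most $9\pi r^2\exp(-cK^{5/4})$. Markov's inequality completes the proof. $\square$

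## IV. Asymptotic Properties: Instability

**Theorem IV.1** *Fix $0<a<1$, $\gamma>m(a)$, and any sequence $\kappa_r\to\infty$. For all large $r$, there are nonrandom, finitely supported measures $\nu_r\in\mathcal C_r(a,\kappa_r)$ such that*

$$P(H\text{ has an eigenvalue with real part}<\gamma)\to1 .$$

The example consists of $r$ nearly orthogonal unit vectors that spend a fixed share of their energy in a subspace of dimension $o(r)$. This weakens the linear part of $H$ in the other directions, while the errors made by taking signs remain nearly uncorrelated.

We may assume that $\kappa_r\le\log r$. Choose $a_0\in(a,1)$ such that $a_0-\sigma<\gamma$, where $\sigma^2=\beta a_0$. Put $d=\lceil r/\sqrt{\kappa_r}\rceil$. By (F4) and Hoeffding's inequality, there is a $d\times r$ sign matrix $Z$ such that $\Gamma=Z'Z/d$ satisfies

$$\|\Gamma\|\le16\sqrt{\kappa_r},\qquad|\Gamma_{ij}|\le r^{-1/3}\quad(i\ne j).$$

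Define $T_0=a_0I+(1-a_0)\Gamma$. The columns $x_1,\dots,x_r$ of $T_0^{1/2}$ are unit vectors. Their uniform distribution $\nu_0$ has normalized covariance $T_0$. Let $H_0$ be the corresponding matrix in (3).

### 4.1. Singular Values

The limit in the next lemma is the one that occurs for shifted matrices with independent entries in the circular law [15].

**Lemma IV.2** *Fix $z\in\mathbb R$ and put $w=a_0-z$. The empirical law of the singular values of $H_0-z$ converges weakly, in probability, to a nonrandom law $\pi_w$. Its transform $g(t)=\int(s^2+t)^{-1}d\pi_w(s)$ satisfies*

$$g\,(tq^2+w^2)=q,\qquad q=1+\sigma^2g,\qquad t>0.\tag{18}$$

*Moreover, $\log s$ is $\pi_w$-integrable, with integral*

$$\mathcal U(w)=\begin{cases}\log|w|,&|w|\ge\sigma,\\\log\sigma+(w^2-\sigma^2)/(2\sigma^2),&|w|\le\sigma.\end{cases}$$

*These conclusions also hold for $a_0=1$.*

**Proof.** Let $\Pi$ project onto $\ker\Gamma$. Use the notation of Section III with $B=\Pi$, and write $P=P_1$ and $b=b_1$. The matrix $M=A+wI$ differs from $H_0-z$ in rank at most $d=o(r)$. The trace norm bound gives tightness, so it suffices to find the limiting transform for $M$.

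*Step 1: the covariance of a row.* We have $\Pi\xi(u_1)=\sqrt{a_0}\,c_r^{-1}\Pi f$, where $f_j=\mathrm{sgn}(u_1'x_j)-c_ru_1'x_j$. Let $\rho_{ij}$ be the cosine of the angle between $Px_i$ and $Px_j$, and put $l_j=c_r|Px_j|/c_b$. The arcsine formula gives

$$E[f_if_j\mid V]=\frac2\pi\arcsin\rho_{ij}-\frac{c_b^2}b\big[1-(1-l_i)(1-l_j)\big]\rho_{ij}.$$

By (F1) and polarization, overwhelmingly $l_j=1+O(r^{-1/3})$ and $\rho_{ij}=O(r^{-1/3})$ for $i\ne j$. The off-diagonal entries above are then $O(1/r)$, and the diagonal entries are $1-2/\pi+O(r^{-2/3})$. Thus $E[ff'\mid V]-(1-2/\pi)I$ has bounded Hilbert–Schmidt norm. Consequently, with overwhelming probability,

$$E[\Pi\xi(u_1)\xi(u_1)'\Pi\mid V]=\frac{\sigma^2}rI+o(1)\quad\text{in trace norm}.\tag{19}$$

*Step 2: the resolvent equation.* Fix $t>0$ and put

$$R=(M'M+t)^{-1},\qquad\tilde R=(MM'+t)^{-1},\qquad R_1=(M'(I-P)M+t)^{-1}.$$

Let $g_r=r^{-1}E\,\mathrm{tr}R$ and $h_r=E[u_1'R_1u_1]$. The matrix $R_1$ does not depend on $O_1$, and $|\mathrm{tr}(R-R_1)|\le b/t$. Lemma III.3 and (19) give

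$$PRP\simeq g_rP\simeq P\tilde RP,\qquad PR_1P\simeq h_rP,$$

$$PAR_1P\simeq0,\qquad PAR_1A'P\simeq(\sigma^2g_r+o(1))P.$$

The first relation holds for every block, so $r^{-1}\mathrm{tr}R-g_r\to0$ in probability.

On the range of $P$, put $J=I+PMR_1M'P$. The Woodbury identity gives

$$tP\tilde RP=J^{-1},\qquad PRP=PR_1P-PR_1M'P\,J^{-1}PMR_1P.$$

Let $(g,h)$ be a subsequential limit of $(g_r,h_r)$, and put $q=1+\sigma^2g$. Then

$$tg=\frac1{q+w^2h},\qquad g=\frac{hq}{q+w^2h}.$$

Thus $h=1/(tq)$, and (18) follows. That equation can be written as

$$tq^2+w^2=\sigma^2+\frac{\sigma^2}{q-1}.\tag{20}$$

By monotonicity it has exactly one solution $q>1$. This proves the convergence.

*Step 3: the logarithmic integral.* By (18), the function

$$\Psi(t)=\log(tq^2+w^2)-t(q-1)^2/\sigma^2$$

has derivative $g(t)$, and $\Psi(t)-\log t\to0$ as $t\to\infty$. Since $\pi_w$ has finite mean, $\Psi(t)=\int\log(s^2+t)\,d\pi_w$.

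Let $t\downarrow0$ in (20). If $|w|>\sigma$, then $q$ stays bounded. If $|w|\le\sigma$, then $q\to\infty$ and $tq^2\to\sigma^2-w^2$. In both cases $\Psi(t)\to2\,\mathcal U(w)$. Monotone convergence finishes the proof. $\square$

### 4.2. Passing to Eigenvalues

A few very small singular values could still distort the determinant. We prevent this by adding light atoms to $\nu_0$. Let $W$ be an $r\times4r$ standard Gaussian matrix, independent of $U$, with columns $W_j$. For $0<\delta<1$, put

$$\nu^\delta=\nu_0+\frac\delta{4r^{3/2}}\sum_j|W_j|\,\mathrm{Dirac}_{W_j/|W_j|}.$$

Define $T^\delta$ and $H^\delta$ by the integrals in (3). With probability tending to one, $\nu^\delta$ has mass in $[1,1+2\delta]$, and $0\le T^\delta-T_0\le C\delta I$.

**Lemma IV.3** *For every real $z$ and every $\epsilon_0>0$,*

$$\lim_{\delta\downarrow0}\limsup_{r\to\infty}P\Big(\Big|\frac1r\log|\det(H^\delta-z)|-\mathcal U(a_0-z)\Big|>\epsilon_0\Big)=0 .$$

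**Proof.** The matrix $Y=UW$ is standard Gaussian and independent of $U$. With $\Sigma=\mathrm{Sgn}\,Y$,

$$F:=U(H^\delta-z)U'=U(H_0-z)U'+\frac\delta{4c_r\sqrt r}\,\Sigma Y'.$$

By (F4), the last term has norm at most $C\delta$ with probability tending to one. Lemma IV.2 and the trace norm bound therefore give

$$r^{-1}\log|\det F|\le\int\log(s+C\delta)\,d\pi_w+o_P(1).$$

This proves the required upper estimate.

For the lower estimate, put $\vartheta=\pi_w([0,\sqrt\delta])+\delta$ and $n=\lceil\vartheta r\rceil$. Integrability of $\log s$ implies that $\vartheta\log(1/\delta)\to0$ as $\delta\to0$. With probability tending to one, the largest $r-n$ singular values of $H_0-z$ exceed $\sqrt\delta$. The perturbation changes each of them by a factor $1+O(\sqrt\delta)$. Their contribution to $r^{-1}\log|\det F|$ thus tends to $\mathcal U(w)$ in the stated double limit.

It remains to bound from below the product $\varpi$ of the smallest $n$ singular values of $F$. Condition on $U$ and $\Sigma$. By (F4), we may suppose that all singular values of $\Sigma$ are at least $\sqrt r/2$. The entries of $Y$ are now independent with densities at most one, so the columns of $F$ are independent. By (F3), the projection of a column onto any $j$-dimensional subspace has density at most $(C\sqrt r/\delta)^j$.

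The unit ball of $\mathbb R^j$ has volume at most $(C/\sqrt j)^j$. Hence the distance $D$ from a column to any fixed subspace of codimension $j$ satisfies

$$ED^{-1/2}\le\big(C\delta^{-1}\sqrt{r/j}\big)^{1/2}.$$

For a set $S$ of $n$ columns, let $\mathrm{vol}_S$ be the volume they span after projection onto the orthogonal complement of the other columns. It is a product of successive distances, with codimensions $n,\dots,1$. Therefore $E\,\mathrm{vol}_S^{-1/2}\le(C\delta^{-1}\sqrt{r/n})^{n/2}$.

By duality of bases, the rows of $F^{-1}$ indexed by $S$ span volume $1/\mathrm{vol}_S$. The Cauchy–Binet formula gives $\varpi^{-2}\le\sum_S\mathrm{vol}_S^{-2}$. Since $r/n\le1/\delta$,

$$E\varpi^{-1/2}\le\binom rn\big(C\delta^{-1}\sqrt{r/n}\big)^{n/2}\le(C/\delta)^{2n}.$$

By Markov's inequality, $r^{-1}\log\varpi\ge-5\vartheta\log(C/\delta)$ with probability tending to one. This bound tends to zero with $\delta$. $\square$

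**Completion of the Proof of Theorem IV.1.** By a diagonal argument, choose $\delta_r\to0$ such that, for every rational $z$,

$$r^{-1}\log|\det(H^{\delta_r}-z)|\to\mathcal U(a_0-z)\quad\text{in probability}.\tag{21}$$

Fix $a_0-\sigma<\gamma_1<\gamma$. Suppose that, along a subsequence, all eigenvalues $\lambda_i$ of $H^{\delta_r}$ have real part at least $\gamma_1$ with probability bounded away from zero. We can then select realizations with this property along which (21) holds for every rational $z$.

The functions $r^{-1}\sum_i\log(\lambda_i-z)$ are holomorphic on $\mathrm{Re}\,z<\gamma_1$. They are real on the real axis, and their derivatives are bounded by $1/(\gamma_1-\mathrm{Re}\,z)$. By Montel's theorem and (21), $\mathcal U(a_0-z)$ is real analytic on $(-\infty,\gamma_1)$. But its second derivative jumps from $-\sigma^{-2}$ to $\sigma^{-2}$ at $z=a_0-\sigma$. This is a contradiction.

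So, with probability tending to one, $H^{\delta_r}$ has an eigenvalue with real part below $\gamma_1$. Normalize $\nu^{\delta_r}$ by its mass, which tends to one. With probability tending to one, the resulting measure lies in $\mathcal C_r(a,\kappa_r)$, and its matrix $H$ has an eigenvalue with real part below $\gamma$. Since $W$ is independent of $U$, Fubini's theorem provides a nonrandom choice of $W$ with the required properties. $\square$

**Proposition IV.4** *Let $\nu$ be uniform on the coordinate vectors, so that $T=I$. With probability tending to one, $G_U$ is stable and $G_U+G_U'$ has a negative eigenvalue.*

**Proof.** Stability follows from Theorem III.1, since $m(1)>0$. Apply Lemma IV.2 with $a_0=1$. If $H+H'\ge0$, the singular values of $H-z$ are at least $|z|$ for $z<0$. If this event had probability not tending to zero, then $\pi_w$ would be supported on $[w-1,\infty)$ for every $w>1$. The law of $(s^2-w^2)/(2w)$ would then be supported on $[-1,\infty)$.

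The Stieltjes transform of that law is $\tilde g(\zeta)=2w\,g(-w^2-2w\zeta)$. Analytic continuation of (18) gives

$$\tfrac\beta2\tilde g^2+\zeta\tilde g+1=O(1/w),\qquad\mathrm{Im}\,\zeta>0 .$$

As $w\to\infty$, the law therefore tends to the semicircle law of radius $\sqrt{2\beta}=\sqrt{\pi-2}>1$. This is a contradiction. $\square$

## V. Mean Square Estimates

In this section $U$ has been drawn, and expectations refer to the signals and the chain.

**Theorem V.1**

(i) *Fix $\beta<a\le1$ and let $r$ be sufficiently large. Assume (A1), (A2), and $\nu\in\mathcal C_r(a,\log r)$. For every $U$ outside a set of Haar measure at most $\exp(-c(\log r)^{5/4})$, there are $C,\mu_0>0$, depending on $U$ and the model, such that*

$$\limsup_{n\to\infty}E|\theta_n-\alpha_n|^2\le C(\mu+\varepsilon/\mu),\qquad0<\varepsilon\le\mu\le\mu_0.$$

(ii) *Fix $0<a<\beta$. For large $r$, there are laws $\nu_r\in\mathcal C_r(a,\log r)$, and sets of rotations with Haar measure tending to one, for which the following holds. Assume (A1) and (A2), with $\varphi_n$ i.i.d. of law $\nu_r$, and with $e_n$ i.i.d., of positive variance, and independent of the regressors. Then $E|\theta_n-\alpha_n|^2$ grows at least exponentially, for every $\mu>0$, every admissible $\varepsilon$, and every $\theta_0$.*

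**Proof.** Put $\psi_n=U'\mathrm{Sgn}(U\varphi_n)$ and $x_n=\theta_n-\alpha_n$. Then

$$x_{n+1}=x_n-\mu\psi_n\varphi_n'x_n+\mu\psi_ne_n+\alpha_n-\alpha_{n+1}.$$

(i) Theorem III.1 with $\gamma=0$ shows that $G_U$ is stable outside the exceptional set. Choose $S>0$ with $G_U'S+SG_U=I$. We use a perturbed Liapunov function, as in [1].

Let $\mathcal F_n$ be generated by the signals before time $n$ and the chain up to time $n$. By (A2), the sums

$$F_n=\sum_{j\ge n}E[\psi_j\varphi_j'-G_U\mid\mathcal F_n],\qquad f_n=\sum_{j\ge n}E[\psi_je_j\mid\mathcal F_n]$$

are uniformly bounded. Put $V_n=x_n'Sx_n-2\mu x_n'SF_nx_n+2\mu x_n'Sf_n$. For small $\mu$,

$$c|x_n|^2-C\mu^2\le V_n\le C|x_n|^2+C\mu^2.$$

The two corrections cancel the first-order fluctuations of the signals. The chain makes a bounded jump with conditional probability $O(\varepsilon)$. Hence

$$E[V_{n+1}\mid\mathcal F_n]-V_n\le-\mu|x_n|^2+C\mu^2(1+|x_n|^2)+C\varepsilon(1+|x_n|).$$

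For $\varepsilon\le\mu\le\mu_0$, this gives $EV_{n+1}\le(1-c\mu)EV_n+C(\mu^2+\varepsilon)$. Iteration proves (i).

(ii) Apply Theorem IV.1 with $\gamma=0$. For the rotations it provides, $v^*G_U=\lambda v^*$ for some $v\ne0$ and $\mathrm{Re}\,\lambda<0$. By independence,

$$E[e_0\,v^*\theta_n\mid\varphi_0]=\mu\,(Ee_0^2)(1-\mu\lambda)^{n-1}v^*\psi_0,\qquad n\ge1.$$

Since $v^*G_U\ne0$, the variable $v^*\psi_0$ is not almost surely zero. The Cauchy–Schwarz inequality gives $E|\theta_n|^2\ge c|1-\mu\lambda|^{2n}$. Finally, $|1-\mu\lambda|>1$ for every $\mu>0$, and $\alpha_n$ is bounded. $\square$

**Remark V.2** Theorem IV.1 of [1] states the order $\mu+\varepsilon+\varepsilon^2/\mu$. We have not used it, because the term $\varepsilon/\mu$ is necessary. Take $r=1$, $\varphi_n=1$, $e_n=0$, and a chain on $\{\pm1\}$ that flips with probability $\varepsilon$. Then $\theta_n$ is a geometric average of past parameters. Its stationary mean square error is asymptotic to $2\varepsilon/(\mu+2\varepsilon)$ as $\mu,\varepsilon\to0$.

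## VI. Further Remarks

Below the threshold, stability can be recovered by taking more signs. Suppose that $aI\le T\le CI$ with fixed $a,C>0$. Pad the regressor with zeros to dimension $n=\lceil br\rceil$, where $b\ge1$ is fixed. Rotate in $\mathbb R^n$, and keep the first $r$ coordinates of the update. Lemmas III.2–III.6 do not require an invertible covariance. The proof of Theorem III.1 therefore applies with $B=((n/r)T-z)^{-1}\oplus0$. It gives stability with probability tending to one whenever $b>\beta/a$. We do not claim that this number of signs per coefficient is optimal.

Our theorems are asymptotic in the dimension and do not decide the boundary case $a=\pi/2-1$. A dense rotation also costs $O(r^2)$ operations per sample, so the results describe a typical basis rather than a fast implementation. It remains open whether a fast structured rotation attains the same threshold.
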